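# Nonparametric Maximum Likelihood for Restricted Mean Survival Time With Irregularly Distributed Inspection Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted mean survival time (RMST) is an interpretable basis for screening prognostic features. For interval-censored outcomes, the classical efficiency theorems for its nonparametric maximum likelihood estimator (NPMLE) require a smooth inspection density. We examine whether this is needed. Suppose that, on a window extending past the restriction time or covering the support, the failure time density is bounded away from zero and infinity and is piecewise Hölder of order above 1/2. With one independent inspection per subject, we prove that the NPMLE is asymptotically normal and efficient under every continuous inspection distribution whose information integral over that window is finite. A finite-sample sub-Gaussian bound holds when the reciprocal inspection density is integrable there. The order 1/2 cannot be lowered. With up to two inspections the conclusion fails: Turnbull's estimator can lose the root-$n$ rate for uniform failure times, with one fixed visit and one visit whose density is Hölder of any given order below 1. When visit schedules are fully recorded, averaging single-visit estimators restores normality under the same conditions and yields a sure screening procedure.

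## 1 Introduction

In many oncology and cohort studies, an event can be detected only at a visit, so that its time is interval-censored. Chen, Lam and Liu (2023) proposed to rank high-dimensional features by comparing covariate-stratified and overall RMST. They applied their index to interval-censored data using the NPMLE of Turnbull (1976) with the linear smoothing of Zhang, Wu and Yin (2020). They left open both the theory and the treatment of more general censoring mechanisms. When visits vary with the covariates, each stratum has its own inspection distribution, so a useful theory should ask very little of that distribution.

Existing efficiency results ask for smoothness. For a single inspection, Groeneboom and Wellner (1992) proved asymptotic normality of the estimated mean when the inspection density is bounded below and has a bounded derivative. Huang and Wellner (1995) treated linear functionals under a Lipschitz condition involving the reciprocal of that density. Geskus and Groeneboom (1997, 1999) obtained efficiency for two inspections with differentiable densities, and similar conditions are used by Groeneboom (2025). Minimax rates are available under weaker conditions (Polyanskiy and Wu, 2019), but they do not describe the NPMLE.

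There is a reason to expect smoothness to matter. The pointwise bias of isotonic regression is small in smooth problems (Banerjee, Durot and Sen, 2019). For a rough sequence of means, however, it can be of order nearly $n^{-1/3}$ at a positive fraction of the points (Dai et al., 2020). Irregular inspection times produce such sequences even when the survival function is smooth.

We show that, with one inspection and a sufficiently smooth positive failure time density, these biases cancel in the RMST. Apart from the handling of ties, the inspection distribution then needs only a finite information integral. Its density may be nowhere continuous and arbitrarily close to zero, and it may have a singular component. We also show that the Hölder threshold 1/2 for the failure time density is sharp, and that a second visit can destroy the cancellation.

The proof departs from the usual approximation of the influence function by step functions. We compare each estimated quantile with a randomized quantile that is exactly unbiased on the probability scale. The construction inserts both possible labels into an isotonic regression, as Venn–Abers predictors do (Vovk and Petej, 2014). A related exact identity for the Grenander estimator, also proved by moving one observation through the sample, is due to Soloff, Xiang and Fithian (2024).

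Section 2 gives the results for one inspection. Section 3 treats several visits and feature screening, Section 4 presents two counterexamples, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 RMST Estimation With One Inspection

Let $T>0$ be a failure time with distribution function $F$. For a fixed restriction time $\tau>0$, the target is
$$\mu=RMST(\tau)=\int_0^\tau\{1-F(t)\}\,dt .$$
Let $U>0$ be an inspection time with distribution $G$, independent of $T$. We observe $n$ independent copies $(U_i,\Delta_i)$ of $(U,I(T\le U))$. Throughout, $g$ denotes the density of the absolutely continuous part of $G$.

Sort the inspection times as $u_1\le\dots\le u_n$, with statuses $\delta_1,\dots,\delta_n$. Tied times are ordered by subject number and are not pooled. Let $\hat F_1\le\dots\le\hat F_n$ be the isotonic regression of the statuses. Put $u_0=0$, $u_{n+1}=\infty$, $\hat F_0=0$ and $\hat F_{n+1}=1$. A *version* $\hat F$ is any nondecreasing function with $\hat F_k\le\hat F\le\hat F_{k+1}$ on each $(u_k,u_{k+1})$, and
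$$\hat\mu=\int_0^\tau\{1-\hat F(t)\}\,dt .$$
Our results hold for every version. For continuous $G$, they therefore cover every NPMLE, including the linearly smoothed one.

**Condition 1.** There is a time $\tau_1$ such that either $\tau_1>\tau$, or $\tau_1=\tau$ and $F(\tau)=1$. On $[0,\tau_1]$, $F$ has a density with $L^{-1}\le f\le L$. This window splits into at most $L$ intervals, on each of which $|f(s)-f(t)|\le L|s-t|^\beta$, where $0<\beta<1$.

**Condition 2.** $\displaystyle\int_0^{\tau_1}\frac{F(1-F)}{g}\,dt<\infty$.

Under these conditions, let $\psi=I_{[0,\tau]}/g$, redefined as zero on a Lebesgue null set carrying the singular part of $G$. Then $\psi\,dG=dt$ on $[0,\tau]$.

**Theorem 1.** *Under Conditions 1 and 2 with $\beta>1/2$,*
$$E\bigg|\sqrt n(\hat\mu-\mu)-\frac1{\sqrt n}\sum_{i=1}^n\psi(U_i)\{F(U_i)-\Delta_i\}\bigg|\to0 .$$
*In particular, $\sqrt n(\hat\mu-\mu)$ converges weakly to $N(0,\sigma^2)$, where $\sigma^2=\int_0^\tau F(1-F)/g\,dt$.*

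The variance $\sigma^2$ is the information bound. Indeed, consider the submodels $F+\theta h(F)$, with $h$ smooth and compactly supported in $(0,F(\tau_1))$. Their Cramér–Rao bounds are
$$\Big\{\int_0^\tau h(F)\,dt\Big\}^2\Big/\int\frac{h(F)^2}{F(1-F)}\,dG,$$
and the supremum over $h$ is $\sigma^2$. For the mean, where $\tau_1=\tau$, Condition 2 says only that this bound is finite.

Screening also requires a finite-sample bound.

**Theorem 2.** *Assume Condition 1 with $\beta\ge1/2$. There is $c>0$, depending only on $(L,\beta,\tau,\tau_1)$, such that the following hold for all $n$ and $\epsilon>0$.*

*(a) Fix any inspection times, and let $V$ be the sum of the squared lengths of the intervals into which they cut $[0,\tau_1]$. Then*
$$Pr(|\hat\mu-\mu|>\epsilon)\le2\exp(-c\epsilon^2/V).$$

*(b) For random inspection times with $\int_0^{\tau_1}dt/g\le L$,*
$$Pr(|\hat\mu-\mu|>\epsilon)\le2\exp(-cn\epsilon^2).$$

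In (b), the influence function need not have any moment above the second. The NPMLE is thus sub-Gaussian even in cases where its linear approximation is not.

## 3 Sure Independence Screening With Several Visits

### 3.1 Averaged RMST Estimator

Suppose that subject $i$ has visits $U_{i1},\dots,U_{iK_i}$, where $1\le K_i<\infty$ and the schedule is independent of $T_i$. As in the mixed case model of Schick and Yu (2000), the whole schedule is recorded, including visits after the event.

Choose one visit per subject and compute $\hat\mu$. Let $\bar\mu$ be the average over all such choices. This is an instance of within-cluster resampling (Hoffman, Sen and Weinberg, 2001). In this section, $G$ is the distribution of a visit chosen uniformly from a subject's schedule.

**Corollary 1.** *Under Conditions 1 and 2 with $\beta>1/2$, $\sqrt n(\bar\mu-\mu)$ is asymptotically normal with mean zero and variance*
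$$E\bigg[\frac1{K_1}\sum_{k=1}^{K_1}\psi(U_{1k})\{F(U_{1k})-I(T_1\le U_{1k})\}\bigg]^2\le\sigma^2 .$$
*Under the assumptions of Theorem 2(b), its bound also holds for $\bar\mu$, with another constant.*

No joint density, separation between visits, or moment of $K_1$ is required.

### 3.2 Sure Screening Property

For covariates $X_1,\dots,X_{p_n}$ with marginal distributions $F_j$, the index of Chen, Lam and Liu (2023), with a fixed restriction time, is
$$d_j=\int\Big\{|E(T\wedge\tau\mid X_j\ge x)-\mu|+|E(T\wedge\tau\mid X_j<x)-\mu|\Big\}\,dF_j(x).$$
Let $\bar\mu_{jk}^-$ be the averaged estimator from the $k$ subjects with the smallest values of $X_j$, and $\bar\mu_{jk}^+$ that from the remaining subjects. Define
$$\hat d_j=\frac1n\sum_{k=1}^{n-1}\big(|\bar\mu_{jk}^+-\bar\mu|+|\bar\mu_{jk}^--\bar\mu|\big).$$

**Condition 3.** Each $X_j$ is continuous. In the population and in every stratum $\{X_j<x\}$ or $\{X_j\ge x\}$ of positive probability, the schedule is independent of $T$, Condition 1 holds with $\beta=1/2$, and $\int_0^{\tau_1}dt/g\le L$. The constants $L$ and $\tau_1$ are common to all strata.

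The inspection distribution may differ between strata.

**Corollary 2.** *Under Condition 3,*
$$Pr\Big(\max_j|\hat d_j-d_j|>\epsilon\Big)\le2p_n\exp(-cn\epsilon^2).$$
*Suppose also that $d_j\ge c_0n^{-\phi}$ on the active set $\mathcal M_*$, where $c_0>0$ and $0<\phi<1/2$. Let $\hat{\mathcal M}=\{j:\hat d_j\ge c_0n^{-\phi}/2\}$. With probability at least $1-2p_n\exp(-cc_0^2n^{1-2\phi}/16)$,*
$$\mathcal M_*\subset\hat{\mathcal M}\qquad\text{and}\qquad|\hat{\mathcal M}|\le\frac4{c_0}n^\phi\sum_jd_j .$$

## 4 Two Counterexamples

In both scenarios, the distributions are fixed and do not change with $n$.

**Scenario 1.** We first relax the smoothness of the failure time density.

**Theorem 3.** *For every $0<\beta<1/2$, there are an $F$ satisfying Condition 1 with this $\beta$, and a $G$ with density bounded away from zero and infinity on $[0,\tau_1]$, such that*
$$\limsup_n Pr(|\hat\mu-\mu|>n^{-\kappa})\ge\tfrac12\qquad\text{for every }\kappa>\frac{1+\beta}3 .$$
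*In particular, $\hat\mu$ is not root-$n$ consistent.*

**Scenario 2.** Let $T$ be uniform on $[0,1]$, with $\tau=1/5$ and $\tau_1=1/4$. Every subject has a visit at a random time $U$, and some have another at time $1/2$. The schedule is independent of $T$. Let $g_1$ and $g_2$ be the subdensities of $U$ for subjects with one and two visits. Let $\hat\mu_{\rm Tb}$ be the RMST of any maximizer of Turnbull's likelihood.

**Theorem 4.** *For every $0<\alpha<1$, one can choose $g_1$ and $g_2$ Hölder of order $\alpha$ on $[0,1]$, with $g_2>0$ on $[0,\tau_1]$ and a subject's visits at least $1/8$ apart, such that*
$$\limsup_n Pr(|\hat\mu_{\rm Tb}-\mu|>n^{-\kappa})\ge\tfrac12\qquad\text{for every }\kappa>\frac{1+\alpha}{3+\alpha} .$$
*In particular, $\hat\mu_{\rm Tb}$ is not root-$n$ consistent.*

Corollary 1 applies to this design, so $\bar\mu$ is root-$n$ normal on the same data. All the irregularity in the construction occurs after $\tau_1$. The likelihood carries the resulting bias back into the RMST window.

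## 5 Discussion

For a positive failure time density of Hölder order above 1/2, the role of design smoothness depends on the number of visits. With one visit it can be replaced by a finite information integral. With two visits that replacement is false for Turnbull's estimator, although it remains valid for normality of the averaged estimator.

Several restrictions remain.

- Condition 1 excludes failure time densities that vanish within the window. At $\beta=1/2$ we prove concentration but not normality.
- Pooled ties are not covered. A common finite grid of visits violates Condition 2 and does not identify the RMST.
- The averaged estimator needs the full schedule, and we do not claim that it is efficient.
- Theorem 4 uses a fixed visit and densities that vanish at some late times. It does not determine the smoothness needed when the visits have a positive joint density.

## Appendix A: Proofs for Sections 2 and 3

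Here $c$ and $C$ denote positive constants depending only on $(L,\beta,\tau,\tau_1)$. We write $\mathcal M$ for the uncentered Hardy–Littlewood maximal operator, on functions or on sequences. It is bounded on $\ell^2$, and its weak type inequality gives Kolmogorov's bound
$$\int_A(\mathcal M\omega)^r\le C_r|A|^{1-r}\|\omega\|_1^r,\qquad0<r<1.\tag{1}$$
We also use the Efron–Stein and bounded differences inequalities (Boucheron, Lugosi and Massart, 2013).

In Lemmas 1–4, the inspection times are fixed. Put $z_k=F(u_k)$, with $z_0=0$ and $z_{n+1}=F(\infty)=1$. The $\delta_i$ are independent Bernoulli variables with means $z_i$. Define
$$b=F(\tau),\qquad b_1=F(\tau_1),\qquad v(z)=z(1-z),\qquad J_k=[z_k,z_{k+1}]\cap[0,b_1].$$
Let $\omega=|J_k|\,v$ on $J_k$, and $\omega=0$ outside $[0,b_1]$. Let $\Omega(a,z)$ be the integral of $\omega$ over the interval between $a$ and $z$. Finally, set
$$\varepsilon_\lambda^2=\sum_{k:|J_k|>\lambda}|J_k|\int_{J_k}v,\qquad \hat Z_a=F\big(\inf\{t:\hat F(t)>a\}\big).$$

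**Lemma 1.** *For every irrational $a\in(0,1)$, the random variable $Z_a$ constructed below satisfies*
$$EZ_a=a,\qquad|E\hat Z_a-a|\le E(Z_a-a)^2/v(a).$$

*Proof.* The walk $Y_k=\sum_{i=1}^k(\delta_i-a)$, $0\le k\le n$, has a unique minimizer $k^*$. By the convex minorant characterization of isotonic regression, $\hat F_i>a$ if $i>k^*$, and $\hat F_i<a$ otherwise. Hence $z_{k^*}\le\hat Z_a\le z_{k^*+1}$. Define
$$D_k=\min_{j\ge k}Y_j-\min_{j\le k}Y_j,\qquad\pi_k=\min\{1,(1-a+D_k)_+\}.$$
These sequences are nondecreasing, and $\pi_{k^*}=1-a$. Put $\pi_{-1}=0$, $\pi_{n+1}=1$ and $\kappa_i=\pi_i-\pi_{i-1}$. Given the data, choose $i\in\{0,\dots,n+1\}$ with probability $\kappa_i$ and set $Z_a=z_i$.

*First, $\kappa_i$ does not depend on $\delta_i$, for $1\le i\le n$.* For a word $x$ of zeros and ones, let $m(x)$ be the smallest partial sum of the $x_j-a$, including the empty sum. Let $m_k^y$ be its value when $y$ is inserted into $(\delta_1,\dots,\delta_n)$ after position $k$. Then
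$$m_k^y=\min\Big(\min_{j\le k}Y_j,\ y-a+\min_{j\ge k}Y_j\Big),$$
so $m_k^1-m_k^0=1-\pi_k$. Therefore
$$\kappa_i=(m_{i-1}^1-m_i^1)+(m_i^0-m_{i-1}^0).$$
If $\delta_i=1$, the first bracket vanishes because its two words coincide. If $\delta_i=0$, the second vanishes. In either case,
$$\kappa_i=m(\dots,\delta_{i-1},1,0,\delta_{i+1},\dots)-m(\dots,\delta_{i-1},0,1,\delta_{i+1},\dots),$$
which does not involve $\delta_i$.

*Second, $\kappa_i\delta_i=\kappa_iI(i>k^*)$, where $\delta_0=0$ and $\delta_{n+1}=1$.* For $k\le k^*$, we have $D_k=Y_{k^*}-\min_{j\le k}Y_j$, which changes only at downward steps. For $k\ge k^*$, we have $D_k=\min_{j\ge k}Y_j-Y_{k^*}$, which changes only at upward steps.

Together these facts give
$$z_iE\kappa_i=E\{\kappa_iI(i>k^*)\}.$$
Summing over $i$ yields $EZ_a=E(1-\pi_{k^*})=a$. For $z\in[z_k,z_{k+1})$, summing over $i>k$ yields
$$E\{(Z_a-a)I(Z_a>z)\}=E\Gamma_k,\qquad
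\Gamma_k=\begin{cases}a\pi_k,&k<k^*,\\ v(a),&k=k^*,\\(1-a)(1-\pi_k),&k>k^*.\end{cases}$$
In these three cases, $|1-\pi_k-I(\hat Z_a>z)|$ is at most $\pi_k$, $1$ and $1-\pi_k$, respectively. Thus
$$|Pr(Z_a>z)-Pr(\hat Z_a>z)|\le E\{(Z_a-a)I(Z_a>z)\}/v(a).$$
Integration over $z\in[0,1)$ completes the proof. ∎

**Lemma 2.** *Assume Condition 1. Let $Z$ be $Z_a$ or $\hat Z_a$, and let $z\in[0,1)$ with $z\ne a$. If $\max(a,z)\le b_1$ or $\min(a,z)\le b$, then*
$$|Pr(Z>z)-I(a>z)|\le C\exp\{-c|z-a|^4/\Omega(a,z)\}.$$

*Proof.* Let $z\in[z_k,z_{k+1})$. For either choice of $Z$, the event $Z>z$ implies $D_k<1$, and $Z\le z$ implies $D_k>-1$. We bound the probabilities of the latter events, without using irrationality of $a$.

Suppose that $a<z\le b_1$. Put $x=z-a$ and $y=a+x/2$, so that $v(y)\ge x/4$. Let $l$ be the last index with $z_l\le y$, and put $N=k-l$. Take $t=x/\{4v(y)\}\le1$. For $i>l$ we have $z_i>y$, and therefore
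$$Ee^{-t(\delta_i-a)}\le e^{-tx/2+t^2v(y)}=e^{-\eta},\qquad\eta=\frac{x^2}{16v(y)}\le1 .$$
Since $D_k\ge\min_{j\ge k}(Y_j-Y_l)$, the maximal inequality for nonnegative supermartingales gives
$$Pr(D_k<1)\le e^{t-N\eta}\le e^{2-(N+1)\eta}.$$

The interval $[y,y+x/4]$ is covered by at most $N+1$ of the $J_i$. On it, $v\ge v(y)/2$ by concavity. The Cauchy–Schwarz inequality gives
$$\Omega(a,z)\ge\frac{v(y)}2\cdot\frac{(x/4)^2}{N+1}.$$
Hence $(N+1)\eta\ge x^4/\{512\,\Omega(a,z)\}$, as required.

For $z<a\le b_1$, take the same midpoint and define $l$ in the same way. Use $D_k\le\max_{j\le k}(Y_l-Y_j)$ and run the argument backwards from $l$.

It remains to treat $\min(a,z)\le b<b_1<\max(a,z)$. Lower the larger argument to $b_1$. This enlarges the relevant event, because $D_k$ is nondecreasing in $k$ and nonincreasing in $a$. It leaves $\Omega$ unchanged, and the distance between the arguments remains at least $(\tau_1-\tau)/L$. ∎

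**Lemma 3.** *Under Condition 1 with $\beta\ge1/2$, every version satisfies*
$$|E\hat\mu-\mu|\le C\{\lambda^{(1+\beta)/3}+\varepsilon_\lambda\},\qquad0\le\lambda\le1.$$

*Proof.* Let $q(z)=1/f(F^{-1}(z))$ on $[0,b]$, and $q=0$ on $(b,1]$. Since $t\wedge\tau=\int_0^{F(t)}q$,
$$\hat\mu-\mu=\int_0^1\int_a^{\hat Z_a}q(z)\,dz\,da.$$
Write $\theta(a,z)=|Pr(\hat Z_a>z)-I(a>z)|$. Adding and subtracting $q(a)$ gives
$$|E\hat\mu-\mu|\le L\int_0^b|E\hat Z_a-a|\,da+\iint|q(z)-q(a)|\,\theta(a,z)\,dz\,da.\tag{2}$$

Write $\varepsilon=\varepsilon_\lambda\le1$. Let $\omega'$ be the restriction of $\omega$ to the $J_k$ longer than $\lambda$, and put $M=\lambda+\mathcal M\omega'$. Then $\|\omega'\|_1=\varepsilon^2$ and
$$\Omega(a,z)\le\min\{|z-a|M(a),\ \lambda|z-a|+\varepsilon^2\}.$$

The last integrand in (2) vanishes unless $\min(a,z)\le b$, so Lemma 2 applies. If no break point of $q$ lies between $a$ and $z$, then $|q(z)-q(a)|\le C|z-a|^\beta$. By (1), such pairs contribute at most
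$$C\int_0^1M^{(1+\beta)/3}\le C\{\lambda^{(1+\beta)/3}+\varepsilon^{2(1+\beta)/3}\}.$$
The last power is at most $\varepsilon$ because $\beta\ge1/2$. Each break point, including $b$, contributes at most
$$C\int_0^1x\exp\{-cx^4/(\lambda x+\varepsilon^2)\}\,dx\le C(\lambda^{2/3}+\varepsilon).$$

For $a\le b$, Lemma 2 gives $E|\hat Z_a-a|\le CM(a)^{1/3}$ and $E(Z_a-a)^2\le CM(a)^{2/3}$. By Lemma 1,
$$|E\hat Z_a-a|\le C\min\{M(a)^{1/3},\,M(a)^{2/3}/v(a)\}.$$
This minimum is subadditive in $M(a)$, so we treat the two parts of $M$ separately. The part $\lambda$ contributes at most $C\lambda^{(1+\beta)/3}\int_0^1v^{-\beta}$, and this integral is finite. For $\mathcal M\omega'$, apply (1) on the sets $\{2^{-j-1}<v\le2^{-j}\}$, whose measures are at most $C2^{-j}$. The total is at most
$$C\sum_{j\ge0}\min\{\varepsilon^{2/3}2^{-2j/3},\ \varepsilon^{4/3}2^{2j/3}\}\le C\varepsilon.\qquad∎$$

**Lemma 4.** *Let $B_i(y)$ be the level set of the isotonic fit that contains $i$ when $\delta_i$ is replaced by $y$. For weights $w_k\ge0$, changing $\delta_i$ from 0 to 1 increases $\sum_kw_k\hat F_k$ by*
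$$\int_0^1\bar w_{B_i(y)}\,dy\le(\mathcal Mw)_i,$$
*where $\bar w_B$ is the average of the weights over $B$.*

*Proof.* The fit is continuous and piecewise linear in $y$. Outside finitely many values of $y$, its level sets are locally constant, and each fitted value is the mean over its level set. Hence $\partial\hat F_k/\partial y=I\{k\in B_i(y)\}/\#B_i(y)$. ∎

From now on, $w_k=u_{k+1}\wedge\tau-u_k\wedge\tau$. The largest version of $\hat\mu$ is
$$\hat\mu_0=\sum_{k=0}^nw_k(1-\hat F_k),$$
and every other version is within $\max_kw_k$ of it.

**Proof of Theorem 1**

*Step 1: the conditional bias.* Since $\sqrt v$ is concave, every interval $J\subset[0,1]$ satisfies
$$|J|\max_J\sqrt v\le2\int_J\sqrt v.\tag{3}$$
Let $H(t)$ be the interval containing $t$ when $[0,\tau_1]$ is cut at the inspection times, and put $A(t)=\int_{H(t)}g$. By (3) and the Cauchy–Schwarz inequality on each such interval,
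$$\varepsilon_\lambda^2\le C\int_0^{\tau_1}\frac{F(1-F)}g\,A(t)\,I\{|H(t)|>\lambda/L\}\,dt.$$
Considering the two sides of $t$ gives $Pr\{nA(t)>2x\}\le2e^{-x}$. At an interior Lebesgue point with $g(t)>0$, it also gives
$$\limsup_nPr\{|H(t)|>K/(Ln)\}\le2e^{-Kg(t)/(2L)}.$$
Condition 2, the Cauchy–Schwarz inequality and dominated convergence now yield
$$nE\varepsilon_0^2=O(1),\qquad\lim_{K\to\infty}\limsup_n\,nE\varepsilon_{K/n}^2=0.\tag{4}$$

Apply Lemma 3 with $\lambda=K/n$. Since $\beta>1/2$, the conditional bias given the inspection times is $o(n^{-1/2})$ in $L^1$. This holds for both the largest and the smallest version, so their nonnegative difference is also $o(n^{-1/2})$ in $L^1$. It therefore suffices to treat $\hat\mu_0$.

*Step 2: the conditional variance.* Write $U_j=G^{-1}(\xi_j)$ with independent uniform $\xi_j$. Ordering ties by the $\xi_j$ does not change the law of the sorted data. Let $i$ be the rank of $\xi_1$, which is uniform and independent of the sorted data. Let $y$ be an independent uniform variable, and put $B=B_i(y)$. The Efron–Stein inequality, Lemma 4 and Jensen's inequality give
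$$nE\operatorname{Var}\Big(\hat\mu_0+\frac1n\sum_k\psi(u_k)\delta_k\ \Big|\ u_1,\dots,u_n\Big)\le E\big[v(z_i)\{n\bar w_B-\psi(U_1)\}^2\big].\tag{5}$$
It remains to show that the right side tends to zero.

*Step 3: uniform integrability.* Put $e_k=\int_{J_k}\sqrt v$ and $J=\bigcup_{k\in B}J_k\cap[0,b]$. Then $\sum_{k\in B}w_k\le L|J|$. If $|J|>0$, the interval $J$ contains $z_i\wedge b$. Also $v(z_i)\le Cv(z_i\wedge b)$. Hence (3) gives
$$\sqrt{v(z_i)}\,n\bar w_B\le Cn\bar e_B\le CK+Cn(\mathcal Me')_i,\qquad e'_k=e_kI(|J_k|>K/n).$$
The last term has second moment at most $CnE\varepsilon_{K/n}^2$. By (4) and $E\{v(z_i)\psi(U_1)^2\}=\sigma^2$, the integrand in (5) is asymptotically uniformly integrable.

*Step 4: convergence in probability.* We work on $\{v(z_i)>0\}$. By Lemma 2, (4) and monotonicity, $\hat F$ is uniformly consistent on $[0,\tau]$ and on compact subsets of $[0,\tau_1)$. This remains true when $\delta_i$ is set to 0 or to 1, since each value has conditional probability at least $v(z_i)$. By monotonicity of the fit in the data, it remains true when $\delta_i$ is set to $y$.

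If $U_1>\tau$, consistency gives $\bar w_B=0=\psi(U_1)$ with probability tending to one.

Suppose that $U_1\le\tau$. Since $F$ is strictly increasing on $[0,\tau]$, consistency gives $\sum_{k\in B}w_k\to0$. By Lemma 4, $\int_0^1dy/\#B_i(y)$ is the change in $\hat F_i$ when $\delta_i$ goes from 0 to 1. This tends to zero, so $\#B\to\infty$ in probability.

Let $I_B=[\xi_{(\min B)},\xi_{(\max B+1)}]$, with $\xi_{(n+1)}=1$. Uniform spacings are normalized independent exponentials, and $i$ is independent of them. The strong law, applied on both sides of $i$, gives $n|I_B|/\#B\to1$ in probability.

The function $\Lambda(x)=G^{-1}(x)\wedge\tau$ equals $\int_0^x\psi\circ G^{-1}$, so $\Lambda'(\xi_1)=\psi(U_1)$ almost surely. Its increment over $I_B$ is $\sum_{k\in B}w_k$. Consider any sequence of intervals containing $\xi_1$ over which the increments of $\Lambda$ tend to zero. The difference quotients then tend to $\Lambda'(\xi_1)$. This is clear if the intervals shrink. If they have a nondegenerate limit, $\Lambda$ is constant on it, and both the derivative and the limiting quotient are zero.

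Thus $n\bar w_B\to\psi(U_1)$ in probability. By Step 3, (5) tends to zero, and Step 1 completes the proof. ∎

**Proof of Theorem 2**

For (a), Lemma 3 with $\lambda=0$ bounds the bias by $C\sqrt V$, and versions differ by at most $\sqrt V$. Lemma 4 gives bounded differences for $\hat\mu_0$, with $\sum_i(\mathcal Mw)_i^2\le CV$. The claim follows after adjusting $c$.

For (b), fix an integer $m\ge1$. Divide $[0,\tau_1]$ into $m$ intervals $R_l$ with equal integrals of $1/g$. Cut the gaps $H(t)$ at their endpoints, and let $H'(t)$ be the piece containing $t$. The Cauchy–Schwarz inequality gives
$$n\sum_{\rm pieces}|H'|^2\le\frac Lm\,\Xi,\qquad \Xi=\sum_{l=1}^m\int_{R_l}\Big(n\int_{H'(t)}g\Big)\,\nu_l(dt),$$
where $\nu_l$ is the probability measure on $R_l$ with density proportional to $1/g$.

Fix points $t_l\in R_l$. Split each $n\int_{H'(t_l)}g$ into its parts to the left and right of $t_l$, obtaining $A_1,\dots,A_{2m}$. For any index set $S$ and any $x_r\ge0$,
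$$Pr(A_r>x_r\text{ for all }r\in S)\le\exp\Big(-\sum_{r\in S}x_r\Big),$$
because the event requires disjoint intervals of total probability at least $\sum_Sx_r/n$ to contain no inspection. Expanding the product of
$$e^{A_r/2}=1+\tfrac12\int_0^\infty e^{x/2}I(A_r>x)\,dx$$
gives $E\exp(\sum_rA_r/2)\le4^m$. Jensen's inequality then gives $Ee^{\Xi/2}\le4^m$. Thus $\sum|H'|^2\le5L/n$ with probability at least $1-e^{-m}$.

Condition on inspection times with this property. The gaps that were cut consist of at most $2m$ pieces, so their total length is at most $(10Lm/n)^{1/2}$. Hence $V\le Cm/n$. The conditional bias, the difference between versions, and the contribution of the cut gaps to $\hat\mu_0$ are all at most $C\sqrt{m/n}$.

For the uncut gaps, $\sum w_k^2\le5L/n$. Lemma 4 and the bounded differences inequality control their contribution. Altogether,
$$Pr\big(|\hat\mu-\mu|>C\sqrt{m/n}\big)\le3e^{-m}$$
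for every integer $m\ge1$, which implies (b). ∎

**Proof of Corollary 1**

Choose each subject's visit uniformly and independently. The resulting sample follows the model of Section 2, and $\bar\mu$ is the conditional expectation of $\hat\mu$ given the full data. Conditional expectation contracts the $L^1$, $L^2$ and sub-Gaussian norms. Apply it to Theorems 1 and 2(b). ∎

**Proof of Corollary 2**

We may take $X_j$ uniform. Write $m(x)=E(T\wedge\tau\mid X_j<x)$, and let $\|\cdot\|$ be the sub-Gaussian norm. Given the order statistic $X_{j(k+1)}$, the $k$ lower subjects form a random sample from the corresponding stratum. By Corollary 1,
$$\|\bar\mu_{jk}^--m(X_{j(k+1)})\|\le Ck^{-1/2}.$$

Also $|m(x)-m(x')|\le\tau|x-x'|/\max(x,x')$. The binomial Chernoff bound gives
$$\big\|\min\{1,|nX_{j(k+1)}/k-1|\}\big\|\le Ck^{-1/2}.$$
Hence $\|\bar\mu_{jk}^--m(x)\|\le Ck^{-1/2}$ for $(k-1)/n<x\le k/n$.

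The upper strata are symmetric, and $\|\bar\mu-\mu\|\le Cn^{-1/2}$. Summing over $k$ gives $\|\hat d_j-d_j\|\le Cn^{-1/2}$. A union bound proves the first claim. For the second, take $\epsilon=c_0n^{-\phi}/4$. Every active feature is then selected, and every selected feature has $d_j\ge c_0n^{-\phi}/4$. ∎

## Appendix B: Proofs for Section 4

**Lemma 5.** *Let $0=x_0\le x_1\le\dots\le x_m$, and let $\rho_1,\dots,\rho_m$ be nondecreasing functions. Suppose that the sums $W_k=\sum_{i>k}\rho_i(x_i)$ are finite and nonnegative, and that $W_k=0$ whenever $x_k<x_{k+1}$. For $x>0$, put*
$$R_k(x)=\max_{l\ge k}\sum_{k<i\le l}\rho_i(x),\qquad L_k(x)=\max_{l\le k}\sum_{l<i\le k}\{-\rho_i(x)\}.$$
*Then $\min\{R_k(x),L_k(x)\}\le W_k\le\max\{R_k(x),L_k(x)\}$.*

*Proof.* The case $k=m$ is trivial. If $x_{k+1}\ge x$, then $W_k\ge W_k-W_l\ge\sum_{k<i\le l}\rho_i(x)$ for all $l\ge k$, so $W_k\ge R_k(x)$. Otherwise $x_k<x$, and similarly $W_k\ge L_k(x)$.

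For the upper bound, suppose that $W_k>0$, so $x_k=x_{k+1}$. If this value is at most $x$, sum to the right end of its level set, where $W$ vanishes, to get $W_k\le R_k(x)$. If it exceeds $x$, sum to the left end to get $W_k\le L_k(x)$. ∎

**Lemma 6.** *There are absolute constants $C_1,c_1>0$ such that the following hold for independent variables $|\zeta_i|\le4$ and $0<h\le1$.*

*(a) If all means are nonpositive, and all but the first $\lfloor h^{-2}\rfloor$ are at most $-h$, then $E\max_{l\ge0}\sum_{i\le l}\zeta_i\le C_1/h$.*

*(b) If there are between $h^{-2}/8$ and $2h^{-2}$ variables, with $|E\zeta_i|\le8h$ and $\operatorname{Var}\zeta_i\ge1/8$, then $Pr(\sum\zeta_i\ge1/h)\ge c_1$ for all sufficiently small $h$.*

*Proof.* For (a), apply Doob's inequality to the first $\lfloor h^{-2}\rfloor$ centered terms. For the remaining terms, $\exp(h\sum\zeta_i/8)$ is a supermartingale by Hoeffding's lemma. Part (b) follows from the Berry–Esseen theorem. ∎

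Both constructions use the same cells. Divide $[5/8,3/4)$ into consecutive intervals of lengths $2^{-j-3}$, $j\ge1$. Divide the $j$th interval into $N_j=2^{-j-3}/\ell_j$ cells of length $\ell_j=2^{-(j+3)!}$, called cells of level $j$. Both $2^j$ and $1/\ell_{j-1}$ are $\ell_j^{-o(1)}$, while $\ell_{j+1}$ is eventually smaller than every fixed power of $\ell_j$. Below, $M$ is a large fixed constant.

**Proof of Theorem 3**

*Construction.* Choose a smooth $\gamma_0:[0,1]\to[1,M]$ that equals $M$ on $[0.1,0.4]$ and equals 1 near zero and on $[0.5,1]$. Choose a smooth $\chi_0$ that rises from 0 to 1 on $[0.2,0.3]$, falls to 0 on $[0.7,0.8]$, and is locally constant elsewhere.

On each cell of level $j$, let $\tilde\gamma$ and $\ell_j^{-\beta}\chi$ be the copies of $\gamma_0$ and $\chi_0$ with argument rescaled to that cell. Elsewhere on $[0,1]$, put $\tilde\gamma=1$ and $\chi=0$. Define
$$\gamma=\tilde\gamma\Big/\int_0^1\tilde\gamma,\qquad F^{-1}(z)=\int_0^z(1+\gamma\chi),\qquad\tau=\tau_1=F^{-1}(1),$$
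and let $F(U)$ have density $\gamma$. The function $\gamma\chi$ vanishes at the ends of each cell and is Hölder of order $\beta$. Hence $F$ and $G$ have the required properties.

*Reduction to residual sums.* Versions differ by $O_p(\log n/n)$, so we use $\hat\mu_0$. With $\hat H=\hat F\circ F^{-1}$,
$$\mu-\hat\mu_0=\int_0^1\{\hat H(z)-z\}(1+\gamma\chi)\,dz.$$
Theorem 1, applied to uniform failure times, gives $\int(\hat H-z)\,dz=O_p(n^{-1/2})$. Products of $\chi$ with monotone $[0,1]$-valued functions form a Donsker class. Therefore
$$\mu-\hat\mu_0=\frac1n\sum_i\chi(z_i)(\hat F_i-\delta_i)+O_p(n^{-1/2}).\tag{6}$$

Put $W(z)=\sum_{z_i>z}(\hat F_i-\delta_i)$. Each cell contributes the integral of $W\,d\chi$ over that cell to the sum in (6). We bound $W(z)$ using Lemma 5 with $\rho_i(x)=x-\delta_i$ and $x=z$.

Take $n=n_j=\lceil\ell_j^{-3}\int\tilde\gamma\rceil$. Levels above $j$ contribute at most $n\ell_{j+1}^\beta=o(1)$ to the sum. Lemma 6(a), with $h=n^{-1/2}$, gives $EW(z)\le2C_1\sqrt n$. Levels below $j$ thus contribute $O_p(\sqrt n/\ell_{j-1})$.

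*Level $j$.* Put $h=M^{-1/3}\ell_j$, with $M\ge1000$. With probability tending to one, every interval of length at least $h$ contains between half and twice its expected number of the $z_i$. Condition on such a design.

At a point $z$ where $\chi$ falls, at most $\ell_j^{-2}$ observations lie within distance $\ell_j/5$ on either side. Lemmas 5 and 6(a) give $EW(z)\le10C_1/\ell_j$. The falling parts therefore subtract an amount with mean at most $10C_1N_j\ell_j^{\beta-1}$.

At a point $z$ where $\chi$ rises, consider the observations within distance $h$ on each side, keeping at most the nearest $2h^{-2}$. Lemmas 5 and 6(b) give $W(z)\ge1/h$ on an event of probability at least $c_1^2$. This event depends only on observations in that cell. Integrate its indicator over the rising part, and use independence between cells. With probability tending to one, the rising parts contribute at least
$$\tfrac12c_1^2M^{1/3}N_j\ell_j^{\beta-1}.$$

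For large $M$, Markov's inequality shows that level $j$ contributes at least $N_j\ell_j^{\beta-1}$ with probability at least $3/4-o(1)$. Since
$$N_j\ell_j^{\beta-1}/n_j=n_j^{-(1+\beta)/3-o(1)}$$
and $\beta<1/2$, this dominates the other terms in (6). ∎

**Proof of Theorem 4**

*Construction.* Let $M\ge16$. In a cell of level $j$ with center $s$, let $g_1$ be a symmetric tent of height $\ell_j^\alpha$ on $[s-\ell_j/M,s]$. Let $g_2$ be such a tent on $[s,s+\ell_j/M]$. On $[0,3/8]$, let $g_2(t)$ be proportional to $3/8-t$, with the constant chosen to make the total mass one. Both subdensities vanish elsewhere. They are Hölder of order $\alpha$, and the separation requirement holds.

*Likelihood equations.* Parametrize a candidate distribution function by its value $p$ at time $1/2$. Write it as $pH(t)$ before that time and as $p+(1-p)x(t)$ afterwards. Here $H$ and $x$ are nondecreasing with values in $[0,1]$.

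Let $N$ subjects be inspected at time $1/2$, of whom $N'$ have failed. Then $N'/N=1/2+O_p(n^{-1/2})$. With probability tending to one, $0<N'<N$, and hence $0<\hat p<1$.

The factor of the likelihood involving $H$ is the one-inspection likelihood of the subjects with $U\le3/8$ and $T\le1/2$. Its true parameter is $H(t)=2t$. Theorem 1 gives $\int_0^\tau\hat H=\tau^2+O_p(n^{-1/2})$, so
$$\mu-\hat\mu_{\rm Tb}=\tau^2(\hat p-\tfrac12)+O_p(n^{-1/2}).\tag{7}$$

The function $x$ enters through the one-visit subjects, and through the two-visit subjects with $U>1/2$ and $T>1/2$. Sort these subjects by $U$, with times $u_i$ and statuses $\delta_i$. Put $P_i(x;p)=p+(1-p)x$ for the former and $P_i(x;p)=x$ for the latter. With $0/0=0$, define
$$\rho_i(x;p)=1-\frac{\delta_i}{P_i(x;p)},\qquad W(t)=\sum_{u_i>t}\rho_i(\hat x(u_i);\hat p).$$
Each $\rho_i$ is nondecreasing in both arguments.

Multiply $1-\hat x(u_i)$ by $1+\epsilon$ for all $u_i>t$. The derivative of the log likelihood at $\epsilon=0$ is $W(t)$. Small negative $\epsilon$ is always feasible. Small positive $\epsilon$ is feasible when the sequence of fitted values, started from zero, jumps across $t$. Thus Lemma 5 applies.

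Differentiating with respect to $\log(1-p)$ gives $N-N'/\hat p+R=0$, where $R$ is the sum of the fitted $\rho_i$ over the one-visit subjects. Let $s'$ be the point one quarter of the way through the cell with center $s$. The one-visit subjects in that cell are exactly the subjects between $s'$ and $s$. Hence
$$\hat p-\frac{N'}N=\frac{\hat p}N\sum_{\rm cells}\{W(s)-W(s')\}.\tag{8}$$

*Size of the sum.* Take $n=n_j=\lceil M^3\ell_j^{-3-\alpha}\rceil$ and $h=\ell_j/M$. With probability tending to one, no visit lies in a cell above level $j$, and every tent of level $j$ contains between $h^{-2}/8$ and $h^{-2}$ of the $u_i$. Condition on the schedules and on which two-visit subjects survive time $1/2$, subject to these properties. The $\delta_i$ are then independent, with means $P_i(2u_i-1;1/2)$.

On the event $|\hat p-1/2|\le h$, monotonicity lets us bound the sums in Lemma 5 by replacing $\hat p$ with $1/2\pm h$. The resulting sums have independent terms, and the probability bounds below refer to them.

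At $s'$ in a cell of level $r\le j$, use $x=2s'-1$. Every $u_i$ is at least $\ell_r/8$ away. The bounding walks therefore have steps with means at most $-(\ell_r/8-h)\le-\ell_r/16$. By Lemma 6(a), $\sum W(s')$ is bounded by a variable with mean at most
$$32C_1\sum_{r\le j}N_r/\ell_r\le64C_1N_j/\ell_j.$$

At the center $s$ of a cell of level $j$, use $x=2s-1$ and sum over the two adjacent tents. The steps have absolute means at most $8h$ and variances at least $1/8$. Lemmas 5 and 6(b) give $W(s)\ge M/\ell_j$ on events of probability at least $c_1^2$, independent between cells. At all other centers, $W(s)\ge0$.

Choose $M$ large. By the law of large numbers and Markov's inequality, with probability at least $3/4-o(1)$, either $|\hat p-1/2|>h$ or the sum in (8) is at least $N_j/\ell_j$. Now
$$\frac{N_j}{\ell_jn_j}=n_j^{-(1+\alpha)/(3+\alpha)-o(1)},$$
which is smaller than $h$ and, because $\alpha<1$, of larger order than $n_j^{-1/2}$. Equations (7) and (8) give the result in either case. ∎
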